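\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\sym}{\mathbb S}
\newcommand{\psd}{\mathbb S_+}
\newcommand{\X}{\mathcal X}
\newcommand{\HH}{\mathcal H}
\newcommand{\U}{\mathcal U}
\newcommand{\T}{\top}
\newcommand{\wh}{\widehat}
\newcommand{\nm}[1]{\lVert#1\rVert}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\scp}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{\mathbf E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corro}{Corollary}
\newtheorem{cond}{Condition}
\newtheorem{lem}{Lemma}[section]

\begin{document}

\title{The phase transition of regularization-free trace regression\\ for deterministic designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
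\maketitle

\begin{abstract}
A symmetric positive semidefinite (\textsf{spd}) $m\times m$ matrix of rank $r$ can often be estimated from $n$ linear measurements by least squares over the \textsf{spd} cone, without any penalty. We determine exactly how well this works for every design that satisfies a deterministic expansion condition, when the column space of the target is uniformly random and $m^{1+c}\le n\le m^{2-c}$. The condition can be checked in polynomial time. It holds for every family of real mutually unbiased bases and every real equiangular tight frame in this range, and it also yields the case of Wishart measurements. All these designs have the phase transition of Gaussian measurements, at $n=3mr$. Above it, noiseless recovery is exact. Below it, the constraint does not reduce the worst-case prediction error at all. That error equals $\sigma^2\min\{1,(3r+4)m/n\}$ to leading order, against $\sigma^2\min\{1,3rm/n\}$ for nuclear norm regularization tuned by an oracle.
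\end{abstract}

\section{Introduction}

Consider the trace regression model
\begin{equation}\label{eq:model}
y_i=\tr(X_i\Sigma^*)+\varepsilon_i,\qquad \varepsilon_i\overset{\text{i.i.d.}}{\sim}N(0,\sigma^2),\quad i=1,\ldots,n,
\end{equation}
or $y=\X(\Sigma^*)+\varepsilon$ for short, with symmetric $m\times m$ matrices $X_i$ and an \textsf{spd} target $\Sigma^*$ of rank $r\ll m$. The usual estimator is
\begin{equation}\label{eq:est}
\wh\Sigma_\lambda\in\argmin_{\Sigma\succeq0}\ \frac1{2n}\nm{y-\X(\Sigma)}_2^2+\lambda\tr(\Sigma).
\end{equation}
Slawski, Li and Hein \cite{SLH} proposed to take $\lambda=0$. They showed that the success of this choice is governed by a separability constant $\tau^2(\TT)$, which depends on the design and on the column space of $\Sigma^*$. For Wishart measurements and random column spaces, their simulations indicate a phase transition in $\tau^2(\TT)$ at a constant multiple of $mr$, and an error close to that of the best $\lambda$. They expected other rank-one designs to behave alike.

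This leaves three questions. Where is the transition? How much is lost by taking $\lambda=0$? Which property of the design is responsible? We answer all three. The transition is at $n=3mr$, the loss is $4m\sigma^2/n$, and both are consequences of a few eigenvalue bounds on the design. No randomness of the measurements is needed. For instance, for $m^c\le r\le m^{1-c}$, \emph{any} $3.01r$ real mutually unbiased bases determine a typical \textsf{spd} matrix of rank $r$, whereas with any $2.99r$ of them constrained least squares can fit essentially all of the noise.

\textbf{Related work.} That the \textsf{spd} constraint can replace the penalty was shown for $r=1$ in \cite{CL,DH}. For general $r$, a sufficiently large multiple of $mr$ independent rank-one measurements suffices, see \cite{KKRT} for Gaussian vectors and \cite{HL} for independent entries with $4+\delta$ moments. These bounds hold uniformly in the target, but they do not identify the constants.

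Sharp thresholds, with the value $3mr$ for $r\ll m$, are classical for measurement matrices with independent Gaussian entries \cite{OH10,CRPW,ALMT}. They extend to other independent entries \cite{OT}. In \cite{ASH}, a universality theorem is stated for i.i.d.\ measurements and is used to derive the value $3mr$ for quadratic measurements at fixed rank. That regime has $n=O(m)$ and is disjoint from ours. Exact asymptotics for Gaussian rank-one measurements with $n\asymp m^2$ are given in \cite{ETZK}, and universality of message passing for rank-one sensing is studied in \cite{NLS}. In all these works the design is random.

For deterministic designs, \cite{Kech} constructs special measurements that determine every \textsf{spd} matrix of given rank. Natural structured designs can fail for particular targets \cite{GKK}, so that an assumption on the target cannot be avoided. In the vector case, it was observed in \cite{MJGD} that many deterministic matrices share the Gaussian transition, and \cite{DSL,Proj} contain rigorous results in this direction. We are not aware of an earlier sharp threshold or exact risk formula for low-rank recovery from deterministic measurements.

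Our proof constructs a dual certificate by successive corrections, as in the golfing scheme \cite{Gross}. The fresh randomness in each step is a column of the target instead of a batch of measurements. The idea that crossing terms are suppressed by spectral properties of the coefficient matrices is taken from \cite{BBvH}, and we use the flattening bounds of \cite{HP,BLNvH}.

\textbf{Outline and contributions of the paper.} Section \ref{sec:analysis} introduces the condition on the design and gives examples. It then states the limit of the separability constant (Theorem \ref{theo:tau}) and the exact prediction errors with and without regularization (Theorem \ref{theo:risk}). Both follow from the existence of a certificate with a semicircular spectrum and no outliers (Proposition \ref{prop:cert}). Section \ref{sec:conclusion} lists what remains open. All proofs are in the appendix.

\textbf{Notation.} We write $\mathbb M^m$, $\sym^m$ and $\psd^m$ for the real, the symmetric and the \textsf{spd} $m\times m$ matrices, with $\scp AB=\tr(A^\T B)$. The Frobenius and spectral norms are $\nm\cdot_F$ and $\nm\cdot_\infty$. The Euclidean norm of a vector or tensor is $\nm\cdot_2$, and $\nm\cdot$ is the norm of a linear map between Euclidean spaces. A contraction is a map of norm at most one. We put $x_+=\max\{x,0\}$. Limits are taken as $m\to\infty$, and $n$, $r$, $\X$ may depend on $m$.

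\section{Analysis}\label{sec:analysis}

\textbf{Preliminaries.} Let $\U\subset\R^m$ be a uniformly random subspace of dimension $r\ge1$, independent of $\varepsilon$. Let $\TT^\perp$ consist of the symmetric matrices that vanish on $\U$, and let $\TT$ be its orthogonal complement in $\sym^m$. The targets are the elements of $\TT\cap\psd^m$, that is, all \textsf{spd} matrices with column space in $\U$. Their eigenvalues are arbitrary. The separability constant of \cite{SLH} is
\[
\tau^2(\TT)=\min\Big\{\tfrac1n\nm{\X(\Theta-\Lambda)}_2^2:\ \Theta\in\TT,\ \Lambda\in\TT^\perp\cap\psd^m,\ \tr\Lambda=1\Big\}.
\]
For a given noise vector, the worst-case prediction error is
\[
\mathrm{err}(\lambda)=\sup_{\Sigma^*\in\TT\cap\psd^m}\ \tfrac1n\nm{\X(\wh\Sigma_\lambda-\Sigma^*)}_2^2 .
\]
Throughout we put $\rho=mr/n$ and assume $\rho\le1/2$.

\subsection{Condition on the design}

\begin{cond}\label{cond}
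There are a constant $c\in(0,1)$ and a space $\HH$ of traceless symmetric matrices of dimension $mL=(1+o(1))n$, where $m^c\le L\le m^{1-c}$, with the following properties. Let $P$ be the orthogonal projection on $\HH$ and $\{H_i\}$ an orthonormal basis of $\HH$.
\begin{enumerate}
\item[(a)] Uniformly in $\Delta\in\sym^m$, $\ \frac1n\nm{\X(\Delta)}_2^2=(1+o(1))\{(\tr\Delta)^2+\frac mL\nm{P\Delta}_F^2\}$.
\item[(b)] $\nm{\sum_iH_i^2-LI}_\infty\le m^{-c}L$.
\item[(c)] For all traceless $B\in\mathbb M^m$ with $\nm B_F=1$,
\[
\Big\lVert\sum_iH_iBH_i\Big\rVert_F\le m^{-c}L\qquad\text{and}\qquad\sum_{i,k}\tr(BH_iH_k)^2\le m^{-c}L .
\]
\end{enumerate}
\end{cond}
Part (a) says that the trace is measured and that the remaining measurements are nearly orthonormal, with the scaling of rank-one designs. Part (b) says that all directions of $\R^m$ are measured equally often. The first inequality in (c) says that $B\mapsto L^{-1}\sum_iH_iBH_i$ is a quantum expander \cite{Hastings}. The second one asks the same of the complementary map $B\mapsto(\tr(BH_iH_k))_{i,k}$. Each requirement is an eigenvalue bound that involves neither $r$ nor the target.

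\begin{prop}\label{prop:frames}
Let $X_i=z_iz_i^\T$ with $m^{1+c}\le n\le m^{2-c}$. Suppose that
\[
\sum_{i=1}^nz_iz_i^\T=nI,\qquad\big|\nm{z_i}_2^2-m\big|\le m^{1-c},\qquad\scp{z_i}{z_k}^2\le m^{3-c}/n\quad(i\ne k),
\]
and that the non-zero singular values of $\X$ on the traceless matrices lie in $[m-m^{1-c},m+m^{1-c}]$. Then Condition \ref{cond} holds, with a smaller value of $c$.
\end{prop}

In the examples, $m^{1+c}\le n\le m^{2-c}$.

\textbf{Example 1: Mutually unbiased bases.} Let the $z_i/\sqrt m$ form $n/m$ orthonormal bases, with $\scp{z_i}{z_k}^2=m$ for vectors from different bases. The non-zero singular values in Proposition \ref{prop:frames} all equal $m$. If $m$ is a power of $4$, there are $m/2+1$ such bases \cite{CCKS}, and any selection of the stated size qualifies. All vectors of an unused basis give the same measurements. Hence recovery cannot hold for every $\U$, even when $r=1$.

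\textbf{Example 2: Equiangular tight frames.} Here $\nm{z_i}_2^2=m$ and $\scp{z_i}{z_k}^2=\gamma\le m$ for $i\neq k$. The singular values in question equal $\sqrt{m^2-\gamma}$, so Proposition \ref{prop:frames} applies.

\textbf{Example 3: Pauli measurements.} Let $m$ be a power of $2$ and let $\mathcal S$ be a set of $n-1$ real symmetric Pauli words other than $I$. Measure $\sqrt nI$ and the matrices $\sqrt m\,W$, $W\in\mathcal S$. Parts (a) and (b) are immediate, and both forms in (c) are diagonal in the Pauli basis. Thus (c) requires that every word $B\ne I$ commutes with a fraction $(1\pm m^{-c})/2$ of $\mathcal S$, and that at most a fraction $m^{-c}$ of $B\mathcal S$ lies in $\mathcal S$ up to phase.

\subsection{The separability constant and exact recovery}

\begin{theo}\label{theo:tau}
Under Condition \ref{cond},
\[
\tau^2(\TT)=\frac2{r+2}\Big\{\big(\sqrt{1-\rho}-\sqrt{2\rho}\,\big)_+^2+o_{\mathbf P}(1)\Big\}.
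\]
If $\limsup\rho<1/3$, then with probability tending to one, every $\Sigma^*\in\TT\cap\psd^m$ is the only \textsf{spd} solution of $\X(\Sigma)=\X(\Sigma^*)$.
\end{theo}
\emph{Remarks.}
\begin{enumerate}
\item The leading term vanishes exactly when $n\le3mr$. In \cite{SLH}, a curve proportional to $(1/r-\theta_0m/n)_+$ was fitted to simulations. The theorem identifies $\theta_0=3$ and corrects the shape of the curve.
\item Exact recovery depends only on the span of the $X_i$. For this conclusion, part (a) can be replaced by the requirement that the span contains $I$ and $\HH$.
\end{enumerate}

\subsection{The prediction error with and without regularization}

\begin{theo}\label{theo:risk}
Under model \eqref{eq:model} and Condition \ref{cond},
\[
\mathrm{err}(0)=(1+o_{\mathbf P}(1))\,\sigma^2\min\Big\{1,\frac{(3r+4)m}n\Big\},\qquad
\inf_{\lambda\ge0}\mathrm{err}(\lambda)=(1+o_{\mathbf P}(1))\,\sigma^2\min\Big\{1,\frac{3rm}n\Big\}.
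\]
\end{theo}
\emph{Remarks.}
\begin{enumerate}
\item The infimum lets $\lambda$ depend on $\U$ and on the noise. Even so, tuning gains only the factor $1+4/(3r)$. This is $7/3$ for $r=1$ and tends to one as $r$ grows.
\item Unconstrained least squares has error $(1+o_{\mathbf P}(1))\sigma^2$. For $n\le3mr$, neither the constraint nor the penalty improves on it. This remains true for $\rho>1/2$, since $\mathrm{err}(\lambda)$ increases with $\U$.
\end{enumerate}

The design used in the experiments of \cite{SLH} is covered after a change of variables.
\begin{corro}\label{cor:wishart}
Let $X_i=z_iz_i^\T$ with $z_i\overset{\text{i.i.d.}}{\sim}N(0,I)$ and $m^{1+c}\le n\le m^{2-c}$. Then Theorem \ref{theo:tau} and the formula for $\mathrm{err}(0)$ hold for every fixed subspace $\U$.
\end{corro}

\subsection{A semicircular certificate}

Let $\HH_r=\HH\cap\TT^\perp$, with orthogonal projection $P_r$. Given $\U$, let $G_\perp$ be a standard Gaussian element of $\HH_r$. Put
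\[
s^2=\frac r{2(L-r)} .
\]
Then $2s<1$ if and only if $L>3r$. The monic orthogonal polynomials $q_k$ of the semicircle law of variance $v$ are given by $\sum_{k\ge0}q_k(x)z^k=(1-zx+z^2v)^{-1}$.

\begin{prop}\label{prop:cert}
Assume Condition \ref{cond} and fix $\nu\in[0,1]$. With probability tending to one, $P$ is injective on $\TT$ and there is a matrix $\wh Y\in\HH$, constructed without reference to $G_\perp$ or $\nu$, that acts as the identity on $\U$ and has the following properties. Let $Y$ be its restriction to $\U^\perp$, let $Y_\nu=Y+\nu G_\perp/\sqrt{L-r}$, and take $v=s^2+\nu^2$. Then
\begin{enumerate}
\item[(a)] $\nm{\wh Y}_F^2=(1+o(1))ms^2$ and $\nm{P_r\wh Y}_F=o(s\sqrt m)$;
\item[(b)] $\nm{Y_\nu}_\infty\le2\sqrt{s^2+\nu^2}+o(1)$;
\item[(c)] $\tr q_k(Y_\nu)=o(m)$ for fixed $k\ge1$, and $\nm{P_rq_k(Y_\nu)}_F=o(\sqrt m)$ for fixed $k\ge2$.
\end{enumerate}
\end{prop}
Part (b) gives the positive results. Part (c) shows that no other certificate does better.

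To construct $\wh Y$, we reveal a basis of $\U$ one vector at a time. Each new vector is accommodated by a small correction from the subspace of $\HH$ that annihilates the previous ones. We show that this subspace remains an expander, with $L$ replaced by $L-j$ after $j$ steps. The corrections essentially form a matrix martingale, and step $j$ adds $(1/2+s_j^2)/(L-j)$ to the variance $s_j^2$ of the spectrum. Summation gives $s^2$. The main work is to exclude outlying eigenvalues without losing a constant factor, although the remaining subspace and the certificate depend on the same vectors.

\section{Conclusion}\label{sec:conclusion}
Under an expansion condition, the threshold for stable recovery and the prediction error of \textsf{spd}-constrained least squares do not depend on the design, and tuning a penalty brings no first-order gain once the rank is large. Several cases are not covered. Since $n\ge m^{1+c}$, the transition is located only for polynomially growing rank. The second inequality in Condition \ref{cond}(c) excludes entrywise sampling. Below the threshold we prove that $\tau^2(\TT)=o(1/r)$ and that the noise is fitted, but not that the noiseless problem has a second exact solution.

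\appendix

\section{Proof of Proposition \ref{prop:frames}}

We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $c$. For an operator $C$ on $\HH$, define $\Phi_C(B)=\sum_{i,k}C_{ik}H_iBH_k$. This is a self-adjoint operator on $\mathbb M^m$. Since $\scp A{\Phi_C(B)}=\sum_{i,k}C_{ik}\scp{H_iA}{BH_k}$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:PhiC}
\nm{\Phi_C}\le\nm C\,\Big\lVert\sum_iH_i^2\Big\rVert_\infty .
\end{equation}

Let $\HH$ be spanned by $X_i^\circ=X_i-\nm{z_i}_2^2I/m$. By tightness, $\X$ maps traceless matrices into $\mathbf 1^\perp$, and $\nm{\X(I)-m\mathbf 1}_2\le m^{1-c}\sqrt n$. Hence
\[
\nm{\X(\Delta)}_2^2=(1+O(m^{-c}))\{n(\tr\Delta)^2+m^2\nm{P\Delta}_F^2\}.
\]
The assumption on the singular values means that $m^{-2}\sum_iX_i^\circ BX_i^\circ=\Phi_C(B)$ with $\nm{C-P}\lesssim m^{-c}$. Expanding the squares gives $\Phi_C(I)=(n/m)(I+O(m^{-c}))$. As $\Phi_C(I)$ is monotone in $C$, the same holds for $\sum_iH_i^2$. Taking the trace gives $mL=n(1+O(m^{-c}))$, and (a) and (b) follow.

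Let $B$ be traceless with $\nm B_F=1$. Up to $O(L/m)$ in Frobenius norm, $\Phi_C(B)$ equals $m^{-2}\sum_i(z_i^\T Bz_i)X_i$. The traceless part of this matrix has norm $O(1)$. Its scalar part has norm $m^{-5/2}|\scp{\X(B)}{\X(I)}|\lesssim\sqrt L$. With \eqref{eq:PhiC}, this gives the first inequality in (c).

Finally, each $A\in\HH$ can be written as $\sum_ia_iX_i$ with $a$ linear in $A$ and $\nm a_2\lesssim\nm A_F/m$. To see this, expand $A$ in the $X_i^\circ$ and substitute $I=\sum_iX_i/n$. Therefore
\[
\sum_{i,k}\tr(BH_iH_k)^2\lesssim m^{-4}\sum_{i,k}\scp{z_i}{z_k}^2(z_k^\T Bz_i)^2\lesssim m^{-2}\nm{\X(B)}_2^2+m^{-1-c}n\lesssim1+m^{-c}L .\qquad\qed
\]

\section{Proof of Theorem \ref{theo:tau}}

In this section and the next, we pass to a subsequence along which $s$ converges, and we work on the event of Proposition \ref{prop:cert}. Let
\[
\X_0(\Delta)=(\sqrt{L/m}\,\tr\Delta,\ P\Delta)\in\R\oplus\HH .
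\]
By Condition \ref{cond}(a), we may replace $\frac1n\nm{\X(\Delta)}_2^2$ by $\frac mL\nm{\X_0(\Delta)}_2^2$. The vectors orthogonal to $\X_0(\TT)$ are
\begin{equation}\label{eq:dual}
a=(w\sqrt{m/L},\,-w\wh Y-A),\qquad w\in\R,\ A\in\HH_r ,
\end{equation}
and they satisfy $\X_0^*(a)=w(I-\wh Y)-A$. Proposition \ref{prop:cert}(a) thus gives
\[
\tau^2(\TT)=(1+o(1))\min_\Lambda\ \sup_{w,A}\ \frac{\scp\Lambda{w(I-Y)-A}^2}{w^2(1+Ls^2)+\frac Lm\nm A_F^2}.
\]
Taking $w=1$, $A=0$ and using (b) with $\nu=0$, we get $(1+Ls^2)\tau^2(\TT)\ge(1-2s)_+^2-o(1)$.

For the converse, let $\mu$ be a semicircle law with support $[-b,b]$ and let $0\le x<b$. There is a polynomial $\psi\ge0$ on $\R$ with
\begin{equation}\label{eq:psi}
\int\psi\,d\mu=1,\qquad\int t\psi(t)\,d\mu(t)=x .
\end{equation}
Indeed, take a non-negative combination of $1$ and a high even power of $t+b$. Use $b=2\lim s$, or $\psi=1$ and $x=0$ if $s\to0$. Let $\Lambda=\psi(Y)/\tr\psi(Y)$ on $\U^\perp$. Since $\HH_r$ is traceless, (a) and (c) give $\scp\Lambda{I-Y}=1-x+o(1)$ and $\nm{P_r\Lambda}_F=o(m^{-1/2})$. Hence
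\[
\tau^2(\TT)\le\frac{(1-x)^2+o(1)}{1+Ls^2}+o(1/L).
\]
Let $x$ approach $\min\{1,b\}$. This shows $(1+Ls^2)\tau^2(\TT)=(1-2s)_+^2+o(1)$, which is the stated formula.

Now let $\limsup\rho<1/3$, so that $\tau^2(\TT)>0$. If $\Sigma\succeq0$ and $\X(\Sigma-\Sigma^*)=0$, then the component of $\Sigma-\Sigma^*$ in $\TT^\perp$ is \textsf{spd} and must vanish. Since $\X$ is injective on $\TT$, we get $\Sigma=\Sigma^*$.\qed

\section{Proof of Theorem \ref{theo:risk}}

\emph{Reduction to cones.} This step is standard, cf.\ \cite{OH16}. Let $\mathcal C$ be the closure of $\X(\TT+\TT^\perp\cap\psd^m)$, and let $\pi_{\mathcal C}$ be the projection on it. The vector $z=\X(\wh\Sigma_0-\Sigma^*)$ is the projection of $\varepsilon$ on $\X(\psd^m-\Sigma^*)\subset\mathcal C$. Hence $\nm z_2^2\le\scp\varepsilon z\le\nm{\pi_{\mathcal C}\varepsilon}_2\nm z_2$. If $\Sigma^*$ is $t$ times the projection on $\U$ and $t\to\infty$, these sets increase to a dense subset of $\mathcal C$. Therefore $n\,\mathrm{err}(0)=\nm{\pi_{\mathcal C}\varepsilon}_2^2$.

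Choose $v$ with $\X^*(v)=nI$. The penalty in \eqref{eq:est} has the same effect as replacing $\varepsilon$ by $\varepsilon-\lambda v$. The norm of the projection on a cone is the distance to its polar. Thus $n\inf_\lambda\mathrm{err}(\lambda)=\nm{\pi_{\mathcal C_-}\varepsilon}_2^2$, where $\mathcal C_-=\{z\in\mathcal C:\scp vz\le0\}$.

Both norms are $1$-Lipschitz in $\varepsilon$. By the Sudakov--Fernique inequality and Condition \ref{cond}(a), their means change by a factor $1+o(1)$ when $\X$ is replaced by $\X_0$. We may therefore take $\X=\X_0$, $\sigma=1$ and $\varepsilon=(g_0,G_\parallel+G_\perp)$, where $G_\parallel$ is standard Gaussian on the complement of $\HH_r$ in $\HH$.

\emph{The distance to the polar cone.} By \eqref{eq:dual},
\[
\nm{\pi_{\mathcal C}\varepsilon}_2^2=\min\big\{(g_0+w\sqrt{m/L})^2+\nm{G_\parallel+G_\perp-w\wh Y-A}_F^2:\ A\in\HH_r,\ w(I-\wh Y)\succeq A\big\}.
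\]
Taking the trace shows that feasible points have $w\ge0$. For $\mathcal C_-$, the first square is replaced by a number in $[0,g_0^2]$. Put $\ell=L-r$ and $\alpha=s^2+\chi/L$, with $\chi=1$ for $\mathcal C$ and $\chi=0$ for $\mathcal C_-$. Write $A=\beta G_\perp/\sqrt\ell+A'$ with $A'\perp G_\perp$.

We have $\nm{G_\parallel}_F^2\sim mr$ and $\nm{G_\perp}_F^2\sim m\ell$, and $G_\parallel$ is asymptotically orthogonal to $\wh Y$. By Proposition \ref{prop:cert}(a), the objective is, uniformly in $w$ and $A$,
\[
(1+o(1))\,m\,(r+f),\qquad f=\alpha w^2+(\sqrt\ell-\beta)^2+\nm{A'}_F^2/m .
\]
If $\lim s^2+\nu^2<1/4$, then $\beta=\nu w$, $A'=0$ is feasible by (b). Optimizing over $w$ gives $\min f\le\ell\alpha/(\alpha+\nu^2)$. The point $w=0$, $A=0$ is always feasible and gives $\min f\le\ell$.

If $\nu>0$ and $\lim s^2+\nu^2>1/4$, take $\psi$ from \eqref{eq:psi} with $x=1$, for the limiting law of $Y_\nu$. Then (a) and (c) give
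\[
\scp{\psi(Y_\nu)}{I-Y_\nu}=o(m),\qquad P_r\psi(Y_\nu)=\frac{\nu}{s^2+\nu^2}\,\frac{G_\perp}{\sqrt\ell}+o(\sqrt m).
\]
Every feasible point satisfies $\scp{\psi(Y_\nu)}{w(I-Y_\nu)-(\beta-\nu w)G_\perp/\sqrt\ell-A'}\ge0$. It follows that $\beta\le(\nu+o(1))w+o(1)\nm{A'}_F/\sqrt m$. Insert this in $\sqrt\ell=(\sqrt\ell-\beta)+\beta$. The Cauchy--Schwarz inequality gives
\[
\ell\le f\,\{1+o(1)+(\nu+o(1))^2/\alpha\}.
\]
Letting $\nu^2$ approach $(1/4-\lim s^2)_+$ in both bounds, we obtain
\[
\min f=(1+o(1))\frac{\ell\alpha}{\alpha+(1/4-s^2)_+}.
\]
For $3r<L$ this is $(1+o(1))(2r+4\chi)$, and otherwise it is $(1+o(1))(L-r)$.\qed

\section{Proof of Corollary \ref{cor:wishart}}

Let $W=\frac1n\sum_iz_iz_i^\T$ and $\tilde z_i=W^{-1/2}z_i$. Then $\nm{W-I}_\infty=O_{\mathbf P}(\sqrt{m/n})$. The $\tilde z_i/\sqrt n$ are the rows of a uniformly random $n\times m$ isometry, independent of $W$. The map $\Sigma\mapsto W^{1/2}\Sigma W^{1/2}$ takes the problem to the design $\{\tilde z_i\}$. It preserves $\mathrm{err}(0)$ and exact recovery, and it changes $\tau^2(\TT)$ by a factor $1+o(1)$. The new design is rotation invariant, so the subspace may be taken uniformly random. It remains to check the assumptions of Proposition \ref{prop:frames}.

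The frame is tight. The entries of a uniformly random projection concentrate, so that $|\scp{\tilde z_i}{\tilde z_k}-m\mathbf 1_{i=k}|\le\sqrt m\log m$ for all $i,k$ with probability tending to one.

Let $V$ have the columns $(z_iz_i^\T-I)/m$. They are independent and centred, with covariance $2m^{-2}\mathrm{Id}$ and norms $1+O(m^{-1/2}\log m)$. By decoupling, the off-diagonal part of $V^\T V$ has expected norm at most $4\E\nm{V^\T V'}$, where $V'$ is an independent copy. A matrix $A$ with i.i.d.\ rows $A_1,\ldots,A_n$ satisfies $\E\nm A^2\lesssim n\nm{\E A_1A_1^\T}+\log n\,\E\max_i\nm{A_i}_2^2$, see \cite{Ver}. Apply this to $V^\T V'$ given $V'$, and then to $V'^\T$. This gives $\E\nm{V^\T V'}^2\lesssim nm^{-2}\log^4m$.

For a unit vector $a\perp\mathbf 1$, the matrix $\sum_ia_i\tilde z_i\tilde z_i^\T=mW^{-1/2}(Va)W^{-1/2}$ therefore has Frobenius norm $m(1+O(m^{-c/3}))$. Its scalar part has norm at most $\sqrt n\log m$. This is the required bound on the singular values.\qed

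\section{Proof of Proposition \ref{prop:cert}}

\subsection{Conventions and tools}

Put $k_*=\lceil1/c\rceil$ and $\delta=m^{-c/(4k_*+2)}$. Then $m^{-c}$, $L^{-1/2}$ and $(L/m)^{1/2}$ are at most $\delta$. Put $d_*=2\lceil(\log\log m)^3\rceil$. We write $a\prec b$ if $a\le C^{d_*}b$. Thus $\prec$ absorbs powers of $\log m$. For random quantities, we require this with probability $1-O(m^{-N})$ for every $N$. The construction below is halted if one of these events fails. Within a step we omit their indicators from expectations, which changes the expectations by $O(m^{-N})$.

We call the indices of a tensor its legs. A flattening is a matrix obtained by splitting the legs into two non-empty groups. Let $\tn A$ be the largest spectral norm of a flattening of $A$. We use three facts.

\begin{enumerate}
\item[(J)] Join two tensors $A,B$ along some legs, so that each keeps a leg. The result has $\tn\cdot\le\tn A\,\tn B$. Indeed, in any flattening one of the tensors has a row leg and the other has a column leg. The flattening is then a product of a flattening of each, tensored with identities.

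\item[(G)] Let $A$ have a bounded number of legs of dimension at most $m^2$, and let $u$ be standard Gaussian. A matrix obtained by contracting $q$ legs of $A$ with the Wick power ${:}u^{\otimes q}{:}$ has norm $\prec\tn A$. For independent vectors $u^{(1)},\ldots,u^{(q)}$, the expected norm is at most $C_q(\log m)^{q/2}\tn A$ by \cite[Theorem 2.4]{BLNvH}. The Wick power is $q^{q/2}$ times the conditional expectation of $u^{(1)}\otimes\cdots\otimes u^{(q)}$ given $u=q^{-1/2}\sum_lu^{(l)}$. The tail bound follows from hypercontractivity for polynomials with values in a normed space \cite{dlPG}.

\item[(F)] Let $\Delta_j$ be at most $2L$ adapted symmetric matrices of size at most $m^2$, and let $\E_j$ be the expectation given the past. If $\nm{\Delta_j}\prec\delta L$ and $\nm{\E_j\Delta_j^2}\prec\delta^2L$, then all partial sums of $(\Delta_j-\E_j\Delta_j)/L$ are $\prec\delta$. This is the matrix Freedman inequality \cite{Tropp}.
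\end{enumerate}

Write $\Phi_0(B)=\sum_iH_iBH_i$. By Condition \ref{cond},
\begin{equation}\label{eq:split}
\Phi_0(B)/L=\tr(B)I/m+\mathcal N(B),\qquad\nm{\mathcal N}\le2m^{-c}.
\end{equation}
Let $C$ be a contraction on $\HH$. If $\mathbf H$ denotes the matrices $H_i$ stacked in a column, then $\Phi_C(B)=\mathbf H^\T(C\otimes B)\mathbf H$ and $\nm{\mathbf H}^2\le2L$. Hence
\begin{equation}\label{eq:KS}
\Phi_C(B)^\T\Phi_C(B)\preceq2L\,\Phi_0(B^\T B),
\end{equation}
and $\Phi_C$ has norm at most $2L$ for the spectral and, by duality, the nuclear norm. We identify $\Phi_C$ with $\sum_{i,k}C_{ik}H_i\otimes H_k$, so that it can act on any two legs of a tensor.

For a subspace $\HH'\subset\HH$ with orthonormal basis $\{H_i'\}$ and projection $P'$, define
\[
Tv=\sum_iH_i'\otimes H_i'v\in\R^m\otimes\R^m\otimes\R^m .
\]
Legs 1 and 2 are those of $H_i'$. We have $T^*T=\sum_iH_i'^2\preceq2LI$.

\subsection{Bounds that hold for every subspace}

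\begin{lem}\label{lem:her}
Let $\HH'\subset\HH$ be any subspace. Let $\xi=(A_1\otimes A_2\otimes A_3)Tv$, where $\nm v_2=1$ and the $A_l$ are contractions, and let $\xi_e\in\mathbb M^m$ be its slices along leg 3.
\begin{enumerate}
\item[(i)] For a contraction $C$ on $\HH$, applying $\Phi_C$ to any two legs of $\xi$ gives a tensor of norm $\lesssim\delta L^{3/2}$.
\item[(ii)] For a contraction $A\in\mathbb M^m$, $\ \sum_{e,i,k}\tr(\xi_eH_iAH_k)^2\lesssim\delta^2L^2$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Put $q=2k_*$ and $t=(\tr(H_{i_1}\cdots H_{i_q}))_{i_1,\ldots,i_q}$. Then
\[
\tr\Phi_C^q=\scp t{C^{\otimes q}t}\le\nm t_2^2=\tr\Phi_0^q\lesssim L^q
\]
by \eqref{eq:split}. So $\Phi_C$ has $O(\delta^{-q})$ eigenvalues of modulus above $\delta L$. Let $B$ be an eigenvector for one of them, with $\nm B_F=1$. Iterating \eqref{eq:KS} gives $(\delta L)^qB^\T B\preceq(2L)^{k_*}\Phi_0^{k_*}(B^\T B)$. Expand $(\Phi_0/L)^{k_*}$ by \eqref{eq:split}. The term $\mathcal N^{k_*}(B^\T B)$ has Frobenius norm $O(1/m)$. Every other term has spectral norm $O(1/m)$, because $\mathcal N$ is bounded for the nuclear and spectral norms. Hence $\nm B_\infty^2\lesssim\delta^{-q}/m$.

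Contract two legs of $\xi$ with $B$. Up to a contraction, the result is $P'(B')v$ for legs $1,2$, and $\sum_iH_i'B'H_i'v$ for the other pairs. Here $B'$ is $B$ or $B^\T$ multiplied by contractions. These vectors have norm at most $1$ and $2L\nm B_\infty$, respectively. The squared norm in (i) is therefore at most a constant times
\[
\delta^2L^3+L^2\delta^{-q}(1+L^2\delta^{-q}/m)\lesssim\delta^2L^3 .
\]

(ii) Let $R_A(B)=\sum_{i,k}\scp B{H_iAH_k}H_iAH_k$. This operator is positive, and $\nm{R_A}\le2L$ by Bessel's inequality in $i$. Put $t'=\sum H_{i_1}H_{i_2}\otimes H_{i_2}H_{i_3}\otimes\cdots\otimes H_{i_q}H_{i_1}$. Note that $\scp{H_iAH_k}{H_{i'}AH_{k'}}=\scp{A^\T H_iH_{i'}A}{H_kH_{k'}}$. Hence $\tr R_A^q$ is the inner product of $t'$ with its image under a contraction. Thus
\[
\tr R_A^q\le\nm{t'}_2^2=\tr R_I^q\lesssim L^q
\]
by Condition \ref{cond}(c), and $R_A$ has $O(\delta^{-2q})$ eigenvalues above $\delta^2L$. Already $q'=\lceil2/c\rceil$ factors suffice for this count, and we also have the sharper bound $\tr R_A^q\le(2L)^q+m^2(m^{-c}L)^q$; we only need the following consequence. For every threshold $\theta L$ there are $O(\theta^{-q})$ larger eigenvalues. Moreover, $\sum_e\nm{\xi_e}_F^2\le2L$ and $\sum_e\scp{\xi_e}B^2\le\nm B_F^2$ for every $B$. With $\theta=\delta^2$, the sum in (ii) is $\lesssim\delta^2L^2+L\delta^{-4k_*}\lesssim\delta^2L^2$.
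\end{proof}

\subsection{Removing one direction at a time}

Let $E_0=\R^m$. Given $E_j$, let $u_j$ be standard Gaussian on $E_j$ and put $E_{j+1}=E_j\cap u_j^\perp$. We realize $\U$ as $E_r^\perp$. Let $\Pi_j$ project on $E_j$, and let $\HH_j$ consist of the elements of $\HH$ supported on $E_j$. Let $P_j$, $T_j$ and $\Phi_j=\Phi_{P_j}$ be the associated maps. Put $m_j=m-j$ and $\ell_j=L-j\ge L/3$. Define
\[
\eta_j=\nm{\Phi_j(I)/\ell_j-\Pi_j}_\infty,\qquad
\gamma_j=\sup_{B=\Pi_jB\Pi_j,\ \nm B_F=1}\nm{\Phi_j(B)/\ell_j-\tr(B)\Pi_j/m_j}_F .
\]
Within step $j$ we drop the index $j$, except on $m_j$ and $\HH_j$, and mark the index $j+1$ by $+$. The $H_i$ now form an orthonormal basis of $\HH_j$. Expectations and $L^2$ norms are conditional on the past, $\hat u=u/\nm u_2$, and $v,w$ are fixed unit vectors.

Let $Jb=P(ub^\T)$ for $b\in E$, so that $J^*A=Au$ for $A\in\HH_j$. Let $M=J^*J$ and let $Q$ project on the range of $J$. Then $P_+=P-Q$ and $\E JJ^*=P$. Operators on matrices act on legs $1,2$ of a tensor. Put
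\[
K=QT\Pi_+,\qquad K_0=JJ^*T/\ell,\qquad\text{so that}\qquad T_+=T-QT=T\Pi_+-K .
\]
Finally, let $S$ be the tensor with four legs in $E$ of the map $B\mapsto P(B)/\ell-(B+B^\T)/m_j$. Its other two square flattenings are, up to transposition,
\[
S^\times(B)=\Phi(B)/\ell-(\tr(B)\Pi+B^\T)/m_j .
\]
Its flattenings with a single leg on one side have norm $O(L^{-1/2})$. Hence $\tn S\lesssim\gamma+\delta$. Also $\nm{S^\times(\Pi)}_\infty\lesssim\eta+\delta$, and $S^\times$ is bounded for the spectral norm.

\begin{lem}\label{lem:K}
Suppose that $\eta+\gamma\le\delta^{3/4}$. Let $C$ be a contraction on $\HH_j$, let $W$ be a contraction on $E$, and let $\xi$ be a fixed tensor. Then
\begin{gather}
\nm{M/\ell-\Pi-uu^\T/m_j}_\infty\prec\eta+\gamma+\delta,\qquad\nm K\prec(\gamma+\delta)\sqrt L,\label{eq:M}\\
\nm{Q\xi}_{L^2}\lesssim\nm\xi_2/\sqrt L,\qquad\nm{Kv}_{L^2}\lesssim1,\qquad\nm{(K-K_0)v}_{L^2}\lesssim\eta+\delta,\label{eq:K}\\
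\nm{(J^*CJ-\Phi_C(I))J^*Tv}_{L^2}\lesssim\delta L^{3/2},\qquad\nm{T^*(C\otimes W)K_0v}_{L^2}\lesssim\delta\sqrt L.\label{eq:wick}
\end{gather}
\end{lem}
\begin{proof}
We have $Mb/\ell=(\nm u_2^2b+uu^\T b)/m_j+S(ub^\T)u$. The last map has mean $S^\times(\Pi)$, so (G) gives the bound on $M$. In particular $M\succeq\ell\Pi/2$ and $Q=JM^{-1}J^*\preceq2JJ^*/\ell$, which bounds $\nm{Q\xi}_{L^2}$. For $x\in E_+$,
\[
\nm{Kx}_2^2\le\tfrac2\ell\nm{\Phi(ux^\T)}_F^2=2\ell\,\nm{S^\times(ux^\T)+xu^\T/m_j}_F^2 ,
\]
and (G) bounds $\nm K$.

The first expression in \eqref{eq:wick} is a cubic polynomial in $u$. Here $J^*Tv$ is $Tv$ with leg 1 contracted with $u$, and the Wick-ordered matrix $\Phi_C(uu^\T)$ acts on leg 2. The cubic Wick coefficient has norm $O(L)$. The two contractions apply $C$, respectively $\Phi_C$, to legs $1,2$ of $Tv$. Lemma \ref{lem:her}(i) gives the claim.

The second expression in \eqref{eq:wick} equals $\ell^{-1}\sum_{i,k,l}C_{ik}(u^\T H_kH_lu)H_iWH_lv$. Its mean is $O(1)$. Its quadratic coefficient is $\ell^{-1}\Phi_C$ applied to legs $3,1$ of $(I\otimes I\otimes W)Tv$, so Lemma \ref{lem:her}(i) applies again.

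Finally, $Q-JJ^*/\ell=JM^{-1}(\ell\Pi-M)J^*/\ell$ and $\nm{JM^{-1}}\lesssim L^{-1/2}$. By \eqref{eq:wick} with $C=P$, we get $\nm{QTv-K_0v}_{L^2}\lesssim\eta+\delta$. Replacing $v$ by $\Pi_+v$ in $QTv$ costs $O(\sqrt{L/m})$ in $L^2$. This proves \eqref{eq:K}.
\end{proof}

\begin{lem}\label{lem:design}
We have $\eta_j+\gamma_j\prec\delta$ for all $j\le r$.
\end{lem}
\begin{proof}
Stop at the first $j$ with $\eta_j+\gamma_j>\delta^{3/4}$. The matrix $D=T^*T/\ell$ satisfies
\[
D_+=\Pi_+\{D+(D-K^*K)/\ell_+\}\Pi_+ .
\]
Thus $D_j$ is the compression to $E_j$ of $D_0$ plus the sum of the increments. The ranges of $K$ and $K_0$ lie in that of $Q$, and $\E T^*K_0=D$. So \eqref{eq:K} and its proof give $\nm{\E K^*K-D}_\infty\lesssim\eta+\delta$. Moreover, $K^*Kv=\Pi_+T^*K_0v+K^*(K-K_0)v$. By Lemma \ref{lem:K}, $\nm{K^*K}\prec\delta L$ and $\nm{K^*Kv}_{L^2}\prec\delta\sqrt L$. Now (F) yields $\eta_j\le C^{d_*}\delta+\frac CL\sum_{i<j}\eta_i$. Gronwall's inequality gives $\eta_j\prec\delta$.

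For $\gamma_j$, write $\Phi_Q=T_1^*QT_2$, where $T_1B=\sum_iH_i\otimes H_iB$ and $T_2B=\sum_iH_i\otimes BH_i$. These maps apply $T$ to the columns and to the rows of $B$. Hence \eqref{eq:M} and \eqref{eq:K} hold for them, with the compression $B\mapsto\Pi_+B\Pi_+$. It remains to replace the second bound in \eqref{eq:wick}. The quadratic coefficient of $\Phi_{JJ^*}(B)$ is $\Phi(I\otimes B)\Phi$. By Lemma \ref{lem:her}(i),
\[
\nm{\Phi(I\otimes B)\Phi}_F^2\le\nm{\Phi^2(I\otimes B)}_F\,\nm{(I\otimes B)\Phi^2}_F\lesssim\delta^2L^3\nm B_F^2 .
\]
The preceding argument therefore shows that $\Phi_j/\ell_j$ differs from the compression of $\Phi_0/L$ by $\prec\delta$. Since $j/m\le\delta$, \eqref{eq:split} gives $\gamma_j\prec\delta$. In particular, the stopping time is not reached.
\end{proof}

Each $M$ is invertible on $E_j$. Hence $\dim\HH-\dim\HH_r=\sum_{j<r}m_j=\dim\TT$, and $P_0$ is injective on $\TT$.

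\subsection{One step of the construction}

Let $Y$ be symmetric on $E$ and determined by the past, with $\nm Y_\infty\le4$. Put
\[
\delta'=\delta+\nm{\Phi(Y)}_\infty/\ell\lesssim1,\qquad V=\Pi/2-Y,\qquad\Gamma_0=P(uu^\T V-V)/\ell .
\]
Note that $|\tr Y|/m\prec\delta'$. Define
\[
\Psi(A_1,A_2,A_3)=T^*(A_1\otimes A_2\otimes A_3)T/\ell ,
\]
a trilinear map of norm $O(1)$ for the spectral norm. The covariance of $\scp{H_i}{\Gamma_0}$ and $\scp{H_k}{\Gamma_0}$ is $\ell^{-2}\{\tr(H_iVH_kV)+\tr(H_iV^2H_k)\}$. So the covariance operator of $\Gamma_0$ is $\lesssim L^{-2}P$, and
\begin{equation}\label{eq:cov}
\E\Gamma_0W\Gamma_0=\{\Psi(V,V,W)+\Psi(V^2,I,W)\}/\ell .
\end{equation}

\begin{lem}\label{lem:step}
There is $\wh\Gamma\in\HH_j$ with $(Y+\wh\Gamma)u=u$ such that, for fixed $A\in\mathbb M^m$,
\begin{equation}\label{eq:hat}
\begin{gathered}
\nm{\wh\Gamma-\Gamma_0}_F\prec\delta'\sqrt{m/L},\qquad|\scp A{\wh\Gamma}|\prec\nm A_F/L,\\
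\nm{\E\wh\Gamma}_F\prec1/(L\sqrt m),\qquad\nm{P_+(\wh\Gamma-Y/\ell)}_F\prec\delta'\sqrt m/L .
\end{gathered}
\end{equation}
For a fixed contraction $B$ on $E$, the compression $\Gamma=\Pi_+\wh\Gamma\Pi_+$ satisfies
\begin{equation}\label{eq:Gam}
\begin{gathered}
\nm\Gamma_\infty\prec\delta,\qquad\nm{\E\Gamma}_\infty\prec\delta/L,\qquad\Var\scp A\Gamma\prec\nm A_F^2/L^2,\\
\nm{\E(\Gamma-\Gamma_0)^2}_\infty\prec\delta'^2/L,\qquad|v^\T\Gamma Bu|\prec1 .
\end{gathered}
\end{equation}
\end{lem}
\begin{proof}
Call an odd polynomial map $b:E\to E$ of bounded degree a field. Let $b^{[q]}$ be its Wick coefficients, so that $b^{[1]}=\E bu^\T$, and put $\tn b=\max_q\tn{b^{[q]}}$. Define
\[
F(b)=P(ub^\T-\E ub^\T)/\ell\in\HH_j,\qquad G(b)=F(b)-(ub^\T+bu^\T)/m_j .
\]
The product $ub^\T$ consists of Wick products and of single contractions of $u$ with a Gaussian leg of $b$. Hence $\Var(u^\T Ab)\lesssim\nm A_F^2\tn b^2$, and the covariance of $F(b)$ is $\lesssim\tn b^2L^{-2}P$. The matrix $G(b)$ is the centred version of $S(ub^\T)$, minus $(b^{[1]}+b^{[1]\T})/m_j$. Its non-constant Wick coefficients arise by joining $S$ to some $b^{[q]}$ along one leg or, if $q\ge3$, along two legs. By (J) and (G), $\nm{G(b)}_\infty\prec\delta\tn b$.

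In the field $G(b)Bu$, the column leg of $G(b)$ either becomes a Gaussian leg or is joined through $B$ to a Gaussian leg. Fact (J) bounds each resulting coefficient by $\prec\delta\tn b$, with two exceptions. Joining the column leg to the Gaussian leg of $S$ gives the field $S^\times(B)b$. Joining it to the Gaussian leg of $b^{[1]}$ gives the field $S^\times(Bb^{[1]\T})u$. In all cases,
\begin{equation}\label{eq:GBu}
\tn{G(b)Bu}\lesssim\tn b .
\end{equation}
For $B=\Pi$, the first exception is also $\prec\delta\tn b$. So the linear map $\mathcal G:b\mapsto-G(b)u$ is a sum $\mathcal G_1+\mathcal G_2$, where $\mathcal G_1$ has norm $\prec\delta$ and $\mathcal G_2b=-S^\times(b^{[1]\T})u$. The map $\mathcal G_2$ is bounded. Passing through the Frobenius norm shows that $\mathcal G_2^t$ has norm $\prec\sqrt m\,\delta^t$ for fixed $t$. A long word in $\mathcal G_1,\mathcal G_2$ contains many factors $\mathcal G_1$ or a long run of $\mathcal G_2$. Hence there is $t_*=t_*(c)$ such that $\tn{\mathcal G^{t_*}b}\le m^{-100}\tn b$ for linear fields $b$.

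For $R\in\{\Pi,Y\}$, let $b_t=\mathcal G^t(Ru)$. Then $\tn{b_t}\prec\delta'$ for $t\ge1$, and $\tn{b_t}\prec\delta$ if $R=\Pi$. With $\kappa=\nm u_2^2/m_j$, we have $F(b)u=\kappa b+(u^\T b/m_j)u-\mathcal Gb$. Therefore $F_R=\sum_{t<t_*}\kappa^{-t-1}F(b_t)$ satisfies
\[
F_Ru=Ru+a_Ru-\kappa^{-t_*}b_{t_*},\qquad a_R=\sum_{t<t_*}\kappa^{-t-1}u^\T b_t/m_j .
\]
The scalars $\kappa$ and $a_R$ differ from constants by $\prec m^{-1/2}$. Moreover, $|a_\Pi-1|\prec\delta$ and $|a_Y|\prec\delta'$. The matrix
\[
\frac{1+a_Y}{1+a_\Pi}F_\Pi-F_Y
\]
maps $u$ to $u-Yu-e$, with $\nm e_2\le m^{-90}$. Adding $JM^{-1}e$ defines $\wh\Gamma$. Since $\Gamma_0=F(Vu)$, we obtain, up to a negligible term,
\[
\wh\Gamma=\Gamma_0+F(b')+\sum_l\zeta_lF(b^{(l)}),\qquad\tn{b'}\prec\delta',\quad\tn{b^{(l)}}\prec1,\quad|\zeta_l|\prec m^{-1/2},
\]
with a bounded number of fields $b^{(l)}$ and random scalars $\zeta_l$.

The covariance bound for $F(b)$ shows that the second moment operator of $\wh\Gamma-\Gamma_0$ is $\prec\delta'^2L^{-2}P$. Hence $\nm{\E(\wh\Gamma-\Gamma_0)^2}_\infty\prec\delta'^2/L$. Together with hypercontractivity and $\E F(b)=0$, the covariance bound also gives the first three claims in \eqref{eq:hat}. The fourth follows from $P_+F(b)=-P_+(b^{[1]})/\ell$ and $P_+V=-P_+Y$.

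Next, $\Pi_+F(b)\Pi_+=\Pi_+G(b)\Pi_+$, so $\nm\Gamma_\infty\prec\delta$. The last claim in \eqref{eq:Gam} follows from \eqref{eq:GBu} and
\[
v^\T\Pi_+G(b)\Pi_+Bu=v^\T G(b)Bu-(\hat u^\T B\hat u)\,v^\T G(b)u-\scp v{\hat u}\,\hat u^\T G(b)\Pi_+Bu .
\]
Finally, with $Z=\Pi-Y$, the difference $N=\wh\Gamma-\Gamma$ equals $\hat u\hat u^\T Z+Z\hat u\hat u^\T-(\hat u^\T Z\hat u)\hat u\hat u^\T$. Thus $\E N$ and $\E N^2$ have spectral norm $O(1/m)$. The Poincar\'e inequality on the sphere gives $\Var\scp AN\lesssim\nm A_F^2/m^2$. Since $1/m\le\delta^2/L$, the other claims in \eqref{eq:Gam} follow.
\end{proof}

\textbf{The process.} Start from $Y_0=0$ and $s_0=0$. For $j<r$, put
\[
Y_{j+1}=\Pi_{j+1}(Y_j+\Gamma)\Pi_{j+1},\qquad s_{j+1}^2=s_j^2+h_j,\qquad h_j=(1/2+s_j^2)/\ell_j .
\]
Let $\wh Y\in\HH$ be the sum of the matrices $\wh\Gamma$ from these $r$ steps. By induction, $\wh Y=I-\Pi_r+Y_r$. Also $s_r^2=r/(2(L-r+1))\sim s^2$.

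We append $\lceil L\rceil$ noise steps. In these, $E$, $\HH_j$ and $\ell$ stay fixed, $K=0$ and $h_j=\nu^2/\lceil L\rceil$. The increment $\Gamma=\Gamma_0$ is Gaussian with covariance $h_jP_r/\ell_r$. It satisfies the first four bounds in \eqref{eq:Gam}, and $\E\Gamma_0W\Gamma_0=h_j\Psi(I,I,W)$. The final matrix is $Y_\nu$. We stop the process if $\nm{Y_j}_\infty>4$.

\subsection{Moments in the spectral norm}

Let $\mu_a=\mu_a(j)$ be the $a$-th moment of the semicircle law of variance $s_j^2$. Define
\[
e_d(j)=\max_{a_1+a_2+a_3\le d}\ \nm{\Psi(Y^{a_1},Y^{a_2},Y^{a_3})-\mu_{a_1}\mu_{a_2}\mu_{a_3}\Pi}_\infty ,
\]
with all quantities taken at time $j$.

\begin{lem}\label{lem:local}
Until the process is stopped, $\delta'\prec\delta$ and $e_{d_*}(j)\le\delta^{1/2}$, with probability $1-O(m^{-N})$ for every $N$.
\end{lem}
\begin{proof}
Fix exponents with sum $d\le d_*$, and let $\Xi=Y^{a_1}\otimes Y^{a_2}\otimes Y^{a_3}$. On $E_+^{\otimes3}$, write its next value as $\Xi+\Xi_\Gamma+\Xi_u$. Here $\Xi_\Gamma$ is the change caused by replacing $Y$ with $Y+\Gamma$, and $\Xi_u$ is the change caused by the compression. Split $\Xi_\Gamma=\Xi_1+\Xi_2+\Xi_3$ into the terms with one, two and at least three factors $\Gamma$. There are at most $C^d$ terms. Writing $\Psi=T^*\Xi T/\ell$, we have $\Psi_+=\Pi_+(\Psi+\Delta/\ell_+)\Pi_+$, where
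\begin{align*}
\Delta={}&(\Psi-T^*\Xi K-K^*\Xi T+K^*\Xi K)+T^*\Xi_\Gamma T\\
&+(K^*\Xi_\Gamma K-K^*\Xi_\Gamma T-T^*\Xi_\Gamma K)+T_+^*\Xi_uT_+ .
\end{align*}
We check that each of the four groups satisfies the assumptions of (F), and we compute its mean. By \eqref{eq:Gam}, $\nm{\E\Gamma^2}_\infty\prec1/L$. So $\Gamma$ applied to one leg of a fixed tensor of norm $O(\sqrt L)$ has $L^2$ norm $\prec1$.

\emph{Group 1: the change of the subspace.} Let $C=P(Y^{a_1}\otimes Y^{a_2})P$. Lemma \ref{lem:K} gives $\nm{T^*\Xi Kv}_{L^2}\prec\delta\sqrt L$ and $\nm{K^*\Xi Tv}_{L^2}=\nm{K^*Q\Xi Tv}_{L^2}\prec\delta\sqrt L$. The same bound holds for $K^*\Xi Kv$, and all spectral norms are $\prec\delta L$. In the means, \eqref{eq:K} allows us to replace $K$ by $K_0$ with an error $\prec\delta$. We have $\E T^*\Xi K_0=\Psi$. By the first bound in \eqref{eq:wick}, $J^*CJ$ may be replaced by $\Phi_C(I)=\ell\Psi(Y^{a_1},Y^{a_2},I)$ in $\E K_0^*\Xi K_0$. Up to an error $\prec\delta$, the mean of this group is therefore
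\begin{equation}\label{eq:drift1}
\Psi\big(I,\Psi(Y^{a_1},Y^{a_2},I),Y^{a_3}\big)-\Psi(Y^{a_1},Y^{a_2},Y^{a_3}).
\end{equation}

\emph{Group 2: the change of $Y$.} All spectral norms are $\prec\delta L$. The mean of $T^*\Xi_1T$ is $\prec\delta$. Each term of $T^*\Xi_1Tv$ is linear in $\Gamma$. Up to bounded factors, its coefficient tensor arises from a tensor $\xi$ as in Lemma \ref{lem:her} by applying $P$ or $\Phi$ to the two legs that do not carry $\Gamma$. It thus has norm $\prec\delta L^{3/2}$, and the variance bound in \eqref{eq:Gam} gives $\nm{T^*\Xi_1Tv}_{L^2}\prec\delta\sqrt L$. The same bound for $\Xi_2$ and $\Xi_3$ follows by taking one factor $\Gamma$ in $L^2$ and the others in norm. Taking the two outer factors in $L^2$ shows that $\nm{\E T^*\Xi_3T}\prec\delta$.

In $\E T^*\Xi_2T$, we may replace $\Gamma$ by $\Gamma_0$ with an error $\prec\delta'$. If the two factors are on different legs, then $\E\Gamma_0\otimes\Gamma_0=\Phi_{C'}$ with $\nm{C'}\lesssim L^{-2}$. Such a term is $\prec\delta$ by Lemma \ref{lem:her}(i). What remains is
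\begin{equation}\label{eq:drift2}
\ell\sum_{x+y+z=a_1-2}\Psi\big(Y^x\,\E[\Gamma_0Y^y\Gamma_0]\,Y^z,\ Y^{a_2},\ Y^{a_3}\big)
\end{equation}
and the analogous sums for legs 2 and 3.

\emph{Group 3: the interaction.} The assumptions of (F) follow from $\nm K\prec\delta\sqrt L$, $\nm{\Xi_\Gamma}\prec\delta$ and $\nm{Kv}_{L^2}+\nm{\Xi_\Gamma Tv}_{L^2}\prec1$. In the same way, all means are $\prec\delta$ except possibly $\E\scp{Kw}{\Xi_1Tv}$. If $\Gamma$ is on leg 3, it commutes with $Q$, and this mean is $\prec\delta$ by \eqref{eq:K}.

Suppose that $\Gamma$ is on leg 1, leg 2 being symmetric. Replace $K$ and $\Gamma$ by $K_0$ and $\Gamma_0$, with an error $\prec\delta'$. Let $Z_e$ be the slices of $Tw$, and let $\xi=(Y^y\otimes Y^{a_2}\otimes Y^{a_3})Tv$. By the formula for the covariance of two Gaussian quadratic forms, the word $Y^x\Gamma_0Y^y$ contributes
\[
\ell^{-2}\sum_{e,i,k}\big\{\tr(Z_eH_kVH_i)+\tr(Z_eVH_kH_i)\big\}\tr(\xi_eH_iY^xH_k).
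\]
This is $\prec\delta^2$ by the Cauchy--Schwarz inequality and Lemma \ref{lem:her}(ii).

\emph{Group 4: the compression.} Each term of $\Xi_u$ has a factor $x_lx_{l'}^\T$ on one leg, where $x_l=(Y+\Gamma)^l\hat u$. Its other factors are $\prec1$. We have
\[
x_l=Y^l\hat u+\sum_{a+b=l-1}Y^a\Gamma x_b,\qquad\nm{x_b-Y^b\hat u}_2\prec\delta .
\]
The last bound in \eqref{eq:Gam} therefore gives $\nm{\E x_lx_l^\T}_\infty\prec\delta^2/L$. Let $J_xb=P(xb^\T)$. Then $\nm{J_x}\le\nm x_2$, and $\nm{J_{Y^lu}}\prec\sqrt L$ by (G). Hence $\nm{J_{x_l}}\prec\delta$.

Contracting leg 1 or 2 of a tensor in $\HH_j\otimes E$ with $x_l$ amounts to applying $J_{x_l}^*$. Contracting leg 3 of $T_+v$ gives $P_+J_{x_l}v$. In each case the contracted map $T_+$ has norm $\prec\delta\sqrt L$. The contracted tensor $T_+v=Tv-QTv$ has $L^2$ norm $\prec\delta$: on legs $1,2$, use the bound on $\E x_lx_l^\T$ for $Tv$ and the bound on $J_{x_l}$ for $QTv$. So (F) applies, and the mean is $\prec\delta^2$.

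\emph{Induction on the degree.} Lemma \ref{lem:design} gives $e_0\prec\delta$. For the exponents $(0,0,1)$, no error $\delta'$ occurred above, \eqref{eq:drift2} is empty, and \eqref{eq:drift1} is $\prec\delta$. Thus (F) gives $\nm{\Phi(Y)}_\infty/\ell\prec\delta$, that is, $\delta'\prec\delta$.

Now let the exponents be arbitrary. By \eqref{eq:cov},
\[
\E\Gamma_0Y^y\Gamma_0=h_j\mu_y\Pi+O(e_{y+2}/L),
\]
and this also holds in the noise steps. The semicircle moments satisfy $d\mu_a/d(s^2)=\sum_{x+y+z=a-2}\mu_y\mu_{x+z}$. So the main terms of the sums \eqref{eq:drift2}, divided by $\ell_+$, equal the increment of $\mu_{a_1}\mu_{a_2}\mu_{a_3}$ up to $O(C^d/L^2)$. The main terms in \eqref{eq:drift1} cancel. In both expressions, an error of the full degree $d$ is never multiplied by a further power of $Y$, and it occurs a bounded number of times. Consequently,
\[
e_d(j)\le C^{d_*}\Big(\delta+\max_{i<j}e_{d-1}(i)\Big)+\frac CL\sum_{i<j}e_d(i),
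\]
with $C$ independent of $d$. Gronwall's inequality and induction give $e_{d_*}\le\exp(O(d_*^2))\,\delta\le\delta^{1/2}$.
\end{proof}

Taking the trace of $\Psi(I,I,Y^a)$, we also get
\begin{equation}\label{eq:mom}
|\tr(Y^a)/m-\mu_a|\le2\delta^{1/2},\qquad a\le d_* .
\end{equation}

\subsection{Proof of part (b)}

Fix $\iota\in(0,1/4)$. Put $\lambda_j=2(s_j^2+\iota)^{1/2}\le3$ and $p=2\lceil\log m\,\log\log m\rceil$. Let $\bar Y=Y/\lambda$ and $F=\tr\bar Y^p$. Then $\tr|\bar Y|^a\le F+m$ for $a\le p$. Compression does not increase $\tr Y^p$, so it suffices to expand $\E\tr(Y+\Gamma)^p$.

We use a trace inequality of the kind introduced in \cite{Buchholz}. For symmetric $A_1,\ldots,A_q$ with $q\ge2$ and $a=a_1+\cdots+a_q$,
\begin{equation}\label{eq:buch}
|\tr(A_1Y^{a_1}\cdots A_qY^{a_q})|\le\max_t\ \big\{\tr(A_t^2|Y|^a)\tr(A_{t+1}^2|Y|^a)\big\}^{1/2}\prod_{l\ne t,t+1}\nm{A_l}_\infty ,
\end{equation}
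with indices modulo $q$. To prove it, assume that $Y$ is invertible and let the exponents of $|Y|$ be complex with sum $a$. By the three-lines theorem, the maximum occurs when one exponent has real part $a$ and the others are imaginary. In that case \eqref{eq:buch} is the Cauchy--Schwarz inequality.

By \eqref{eq:buch} and \eqref{eq:Gam}, each of the following contributes $o(1/L)\lambda^p(F+m)$: the linear term, all terms with at least three factors $\Gamma$, and the replacement of $\Gamma$ by $\Gamma_0$ in the quadratic term. After division by $\lambda^p$, we are left with
\[
\frac p{2\lambda^2}\sum_{a+b=p-2}\E\tr(\bar Y^a\Gamma_0\bar Y^b\Gamma_0).
\]
By symmetry, consider $b\le a$ and double. Put $b_*=d_*-2$. By Lemma \ref{lem:local}, the terms with $b\le b_*$ contribute at most
\[
\Big\{ph\sum_{b\ge0}\frac{\mu_b}{\lambda^{b+2}}+o(1/L)\Big\}(F+m)\le\Big\{\frac{2ph}{\lambda^2}+o(1/L)\Big\}(F+m).
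\]
Here we used $\sum_b\mu_b\lambda^{-b-1}=2/(\lambda+(\lambda^2-4s_j^2)^{1/2})\le2/\lambda$.

Let $b>b_*$. The covariance of $\Gamma_0$ is $\lesssim L^{-2}P_0$. Working in an eigenbasis of $Y$ and using \eqref{eq:split}, we get
\[
\E\tr(\bar Y^a\Gamma_0\bar Y^b\Gamma_0)\lesssim\frac1L\Big\{\frac{\tr|\bar Y|^a\,\tr|\bar Y|^b}m+\scp{|\bar Y|^a}{\mathcal N(|\bar Y|^b)}\Big\}.
\]
By log-convexity of the moments and \eqref{eq:mom}, the first term in braces is at most
\[
\tr|\bar Y|^{p-2-b_*}\,\tr|\bar Y|^{b_*}/m\le(F+m)\{(2s_j/\lambda)^{b_*}+\delta^{1/3}\}=o(p^{-2})(F+m).
\]
The map $\mathcal N$ has norm at most $2m^{-c}$ for the Frobenius norm and at most $3$ for the spectral norm. By interpolation, its norm on the Schatten class of order $(p-2)/b$ is at most $3m^{-2cb/p}=o(p^{-2})$. By H\"older's inequality, the second term is also $o(p^{-2})(F+m)$.

Finally, $(\lambda/\lambda_+)^p=1-2ph/\lambda^2+o(1/L)$. Altogether,
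\[
\E F_+\le(1+o(1/L))F+O(pm/L).
\]
There are at most $2L$ steps. By the maximal inequality for non-negative supermartingales, $F\le m^2$ throughout with probability $1-O(p/m)$. On this event $\nm{Y_j}_\infty\le m^{2/p}\lambda_j=\lambda_j+o(1)$, so the process is never stopped. Since $\iota$ is arbitrary, (b) follows.

\subsection{Proof of parts (a) and (c)}

For $j<r$, we have $P_+Y_+=P_+(Y+\wh\Gamma)$. By \eqref{eq:hat},
\[
\nm{P_+Y_+}_F\le(1+1/\ell)\nm{PY}_F+C^{d_*}\delta\sqrt m/L .
\]
Hence $\nm{P_r\wh Y}_F\prec\delta\sqrt m\,r/L=o(s\sqrt m)$.

Next, $\ell\Gamma_0=JVu-PV$. By \eqref{eq:M} and \eqref{eq:mom},
\[
\nm{JVu}_F^2/\ell=\nm{Vu}_2^2+(u^\T Vu)^2/m_j+o(m)=m(1/2+s_j^2+o(1)).
\]
So $\nm{\wh\Gamma}_F^2=(1+o(1))mh_j$, uniformly in $j<r$. The cross terms in $\nm{\wh Y}_F^2$ are $2\scp{Y_j}{\wh\Gamma}$. By \eqref{eq:hat}, each is $\prec\sqrt m/L$ and has conditional mean $\prec1/L$. By Azuma's inequality, their sum is $\prec(\sqrt{mr}+r)/L=o(ms^2)$. This proves (a).

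The first claim in (c) follows from \eqref{eq:mom}. For the second, fix $k\ge2$ and let $R_j=q_k(Y_j)$ on $E_j$, where the polynomials are taken with variance $s_j^2$. Then $R_0=0$ and $\nm{R_j}_F=O(\sqrt m)$. Put $g=(\Pi-zY+z^2s_j^2\Pi)^{-1}$. The increment $R_+-R$ is the coefficient of $z^k$ in
\[
z\,g\Gamma g+z^2g\Gamma g\Gamma g-z^2hg^2 ,
\]
plus terms of higher order in $\Gamma$ and $h$, plus rank-one terms $x_lx_{l'}^\T$ as in Group 4.

The generating function $g$ has mean one under the semicircle law. By Lemma \ref{lem:local}, the means of the second and third displayed terms therefore cancel up to $o(1/L)$ in the spectral norm. All other means are also $o(1/L)$. Thus $\nm{\E(R_+-R)}_F=o(\sqrt m/L)$.

Up to a matrix of mean square Frobenius norm $o(m/L)$, the increment equals $\sum_{a+b=k-1}q_a(Y)\Gamma_0q_b(Y)$. With $A=q_a(Y)$ and $B=q_b(Y)$,
\[
\E\nm{P(A\Gamma_0B)}_F^2\lesssim L^{-2}\sum_{i,l}\scp{H_i}{AH_lB}^2=L^{-2}\ell\,\tr\big(\Psi(A,B,A)B\big)=o(m/L).
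\]
The last step uses Lemma \ref{lem:local}: since $a+b\ge1$, one of $q_a,q_b$ has mean zero under the semicircle law. As $P_+\preceq P$, we conclude that
\[
\E\nm{P_+R_+}_F^2\le\E\nm{PR_+}_F^2\le\nm{PR}_F^2+o(m/L).
\]
Summing over the at most $2L$ steps and applying Markov's inequality proves (c).\qed

\end{document}
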